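# A Single Tie Can Change a Constant Fraction of the Neurons in One Asynchronous Sweep of a Random Hopfield Network at Linear Load

Claude

*Autonomous unpublished manuscript*

## Abstract

The update rule of a Hopfield Neural Network (HNN) needs a convention for a neuron whose input summation is zero. We prove that this convention has a macroscopic effect. The network has $N$ neurons and stores $M\sim\alpha N$ independent random messages, for any fixed $\alpha>0$. It starts from a random state or a randomly corrupted message. Under **asynchronous updates** in a fixed order, flipping one random input bit changes $(\delta+o(1))N$ neurons in a single sweep, where $\delta>0$ is given by explicit differential equations. Whenever a parity condition permits ties, changing only the tie convention also changes a constant fraction of the neurons, with a positive limiting probability that we determine. The discrepancy stays of order $N$ for every fixed number of sweeps. Under **synchronous updates**, one bit or one tie changes $N^{1-2^{-t}+o(1)}$ neurons $t$ steps later, for every fixed $t$. All results concern finitely many rounds, rather than the final attractors.

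## 1 Introduction

The HNN (Hopfield, 1982) is the standard model of memory by error correction. Its symmetric weights define an energy landscape, and descent in this landscape is meant to erase small perturbations of the input. For fewer than $N/(4\ln N)$ random messages this picture is a theorem near each message (McEliece et al., 1987; Komlós & Paturi, 1988). At linear load, $M\sim\alpha N$, individual trajectories are much less understood.

A recent study [S] draws attention to *ties*, at which the input summation of a neuron is zero. It argues that resolving ties by a fixed sign damages the symmetry of the dynamics, and advocates the Rectified Update Rule, which keeps the previous state. It then classifies the synchronous dynamics for one and two messages, leaving many messages and asynchronous updates open.

In a large network it is not clear that the convention matters. At linear load, a round of updates typically contains a bounded number of ties, and each alters a normalized input by only about $N^{-1/2}$. We show that the dynamics amplifies this perturbation to the size of the network. The contributions are:

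- **An exact law for one asynchronous sweep.** We determine the limiting fraction of neurons changed by one bit, and its limiting distribution when only the tie rule is changed.
- **Persistence.** The discrepancy remains of order $N$ after any fixed number of sweeps.
- **A separation between the two schedules.** For synchronous updates we find the exact growth exponent at each fixed step. The discrepancy approaches linear size but remains $o(N)$.

The results hold for binary messages and the exact Hebbian weights, including small $\alpha$ and cues close to a message. Earlier work is discussed in Appendix B.

## 2 Update Rules and Ties

Let $\xi^1,\dots,\xi^M$ be independent and uniform in $\{\pm1\}^N$, with $M/N\to\alpha\in(0,\infty)$. The weights and input summations are
$$W=\sum_{\mu=1}^M\xi^\mu(\xi^\mu)^\top-MI,\qquad X_i=\sum_j w_{i,j}v_j .$$
An updated neuron takes the sign of $X_i$. If $X_i=0$, the **rectified rule** keeps its state, the **plus rule** sets it to $+1$, and the **minus rule** sets it to $-1$. A *round* is either a synchronous step or an asynchronous *sweep*, which updates neurons $1,\dots,N$ in turn.

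The initial state is $V_i=\eta_i\xi^1_i$. The $\eta_i$ are independent signs, independent of the messages, with fixed mean $\theta\in[0,1]$. For $\theta=0$, this is a uniformly random state.

**Definition 1** (Two experiments). *We run the same network twice and write $d_t$ for the Hamming distance between the runs after $t$ rounds.*

- *In the **bit experiment**, the tie rule is the same, and the second run starts from $V$ with one uniformly chosen bit flipped.*
- *In the **tie experiment**, both runs start from $V$ and use different tie rules. A tie is **effective** if the rules resolve it differently. Put $\beta=1/2$ if one rule is the rectified rule, and $\beta=1$ otherwise.*

Ties are constrained by parity. Let $\Pi$ be the total number of entries $-1$ in the messages. Since $X_i$ is a sum of $M(N-1)$ signs, it is even when $N$ is odd, and odd when $N$ is even and $M$ is odd. When both are even,
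$$X_i\equiv\sum_\mu\xi^\mu\cdot v-M\equiv2\Pi-M\pmod4 .$$
Accordingly, put
$$g=\begin{cases}2,&N\text{ odd},\\4,&N,M\text{ even and }\Pi\equiv M/2\pmod 2,\\0,&\text{otherwise.}\end{cases}$$
No tie can occur when $g=0$. In the tie experiment we fix the parities of $N$ and $M$, and condition on $g>0$.

## 3 Theoretical Results under Asynchronous Updates

### 3.1 Preparation

Let $s\in[0,1)$ be the completed fraction of the first sweep. Let $\eta$ be a sign of mean $\theta$, and $Z$ an independent standard Gaussian. Put
$$h=m\eta+R-\alpha+\sqrt Q\,Z,$$
and let $\rho$ be the density of $h$ at zero. The functions $m,R,Q$ of $s$ are defined by
$$\dot m=-2\,\mathbb E[\eta\mathbf 1_{h<0}],\qquad \dot R=2\rho R,\qquad \dot Q=4\rho Q-4(R-\alpha)\,\mathbb P(h<0),\tag{1}$$
with initial values $(\theta,\alpha,\alpha)$.

For $0\le D<4Q$, define $h'$ like $h$, with the same $\eta$ and with a jointly Gaussian $Z'$ such that $\mathbb E(h-h')^2=D$. Put $p(s,D)=\mathbb P(hh'<0)$ and consider
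$$\dot D=4\rho D+4\alpha\,p(s,D).\tag{2}$$
Near zero, $p$ is of order $\sqrt D$, so solutions can leave zero at any time. Let $D_\sigma$ be the solution that vanishes on $[0,\sigma]$ and is positive afterwards. Existence and uniqueness are proved together with Theorem 1. Define
$$\delta(\sigma)=\int_\sigma^1p(s,D_\sigma(s))\,ds>0\quad(0\le\sigma<1),\qquad\delta(1)=0 .$$

### 3.2 Amplification and Persistence

**Theorem 1** (One sweep). *Under asynchronous updates, for every $\alpha>0$ and $\theta\in[0,1]$:*

1. *In the bit experiment, $d_1/N\to\delta(0)>0$ in probability.*
2. *In the tie experiment, $d_1/N\to\delta(\tau)$ in distribution, where $\tau\in[0,1]$ satisfies*
$$\mathbb P(\tau>s)=\exp\Big(-\beta g\int_0^s\rho\Big),\qquad 0\le s<1 .$$

*Proof.* See Appendix A.2. □

The time $\tau$ is the limiting position of the first effective tie. We write $Y=\Omega_P(a)$ if $Y/a$ is bounded away from zero in probability.

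**Theorem 2** (Persistence). *Under asynchronous updates, $d_t=\Omega_P(N)$ for every fixed $t\ge1$ in the bit experiment. The same holds in the tie experiment conditional on an effective tie among the first $\sigma_0N$ updates, for any fixed $\sigma_0\in(0,1)$.*

*Proof.* See Appendix A.3. □

**Corollary 1** (Macroscopic symmetry breaking). *Let $F$ be one sweep with the plus rule, and let $g>0$. The fraction of neurons at which $F(-V)$ differs from $-F(V)$ converges in distribution. Its limit is positive with probability $1-\exp(-g\int_0^1\rho)$. For $\theta=0$, this probability tends to one as $\alpha\to0$.*

*Proof.* See Appendix A.5. □

With the rectified rule, the same fraction is identically zero.

## 4 Theoretical Results under Synchronous Updates

**Theorem 3** (Square-root law). *Under synchronous updates, for every $\alpha>0$, $\theta\in[0,1]$ and fixed $t\ge0$:*

1. *In the bit experiment, $\log d_t/\log N\to1-2^{-t}$ in probability.*
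2. *In the tie experiment, $d_1$ converges in distribution to a Poisson variable of mean $\beta g\,e^{-\theta^2/(2\alpha)}/\sqrt{2\pi\alpha}$. Conditional on $d_1\ge1$, $\log d_{t+1}/\log N\to1-2^{-t}$ in probability.*

*Proof.* See Appendix A.4. □

**Corollary 2** (Separation of the schedules). *Measure approximation by the mean squared error per neuron over a uniform initial state. With probability tending to one over the messages, every polynomial map of degree at most $\delta(0)N/2$ approximates one sweep with error at least $\delta(0)/2-o(1)$, where $\delta$ is evaluated at $\theta=0$. Any fixed number of synchronous steps has an approximation of degree $o(N)$ and error $o(1)$.*

*Proof.* See Appendix A.5. □

## 5 Conclusion

For random messages at linear load, the tie convention can change a constant fraction of the neurons in one asynchronous sweep. Synchronous updates amplify the same perturbation through the scales $N^{1/2},N^{3/4},N^{7/8},\dots$. The two schedules therefore differ qualitatively, a possibility raised in [S].

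There are two limitations. The asynchronous order is fixed and cyclic. The number of rounds is also fixed as $N\to\infty$, so we do not prove that the two runs end in different attractors.

# Appendix

## A Proofs of the Main Text

### A.1 Notation and Three Lemmas

We write "w.h.p." for probability tending to one. Constants $c,C>0$ may depend on all fixed parameters.

Put $x_i=V_iv_i$ and $b_i=(V_i\xi_i^\mu)_{\mu\le M}$, and let $B$ have rows $b_i$. The initial state becomes the all-ones vector. The entries of $B$ are independent of each other and of $V$. We have $b_i^1=\eta_i$, and all other entries are fair signs. From now on $W=BB^\top-MI$. The *overlap vector* and the *field* are
$$u(x)=B^\top x/N,\qquad h_i=(Wx)_i/N=b_i\cdot u(x)-(M/N)x_i .$$

Let $f(v)=B^\top v/\sqrt N$, so that $u(x)=f(x/\sqrt N)$. For states $x,x'$ at distance $d\ge1$, put $f_\Delta=f\big((x'-x)/(2\sqrt d)\big)$. At a neuron where the states agree,
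$$h_i'-h_i=2\sqrt{d/N}\;b_i\cdot f_\Delta .\tag{3}$$
Finally, let $I_{ij}=\{\mu\ge2:b_i^\mu\ne b_j^\mu\}$.

We use three standard inequalities.

- **(T1)** For an $n\times k$ matrix $A$ of independent fair signs, $\|A^\top A-nI\|\le C(\sqrt{n(k+z)}+k+z)$ with probability at least $1-2e^{-z}$ (Vershynin, 2018, Theorem 4.6.1).
- **(T2)** Let $\varepsilon_\mu$ be independent signs with $|\mathbb E\varepsilon_\mu|\le1/2$. If at least $n$ coefficients satisfy $|f_\mu|\ge a$, then $\mathbb P(|\sum\varepsilon_\mu f_\mu-y|\le r)\le C(1+r/a)/\sqrt n$ for all $y$ (Rogozin, 1961).
- **(T3)** Let independent centered vectors $Y_\mu\in\mathbb R^k$ have total covariance $I$. On every convex set, the law of their sum differs from the standard Gaussian law by at most $C_k\sum\mathbb E\|Y_\mu\|^3$ (Bentkus, 2005).

Call $f_1,\dots,f_k\in\mathbb R^M$ **$K$-spread on $I$** if $\|f_l\|\le K$ for all $l$, and some $I_0\subset I$ satisfies
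$$|f_{l\mu}|\le K/\sqrt N\quad(l\le k,\ \mu\in I_0),\qquad \sum_{\mu\in I_0}\Big(\sum_lc_lf_{l\mu}\Big)^2\ge K^{-2}\|c\|^2\quad(c\in\mathbb R^k).$$
A spread vector has at least $cN$ coordinates in $I$ of size at least $c/\sqrt N$. For signs as in (T2), it follows that
$$\mathbb P\Big(\Big|\sum_{\mu\in I}\varepsilon_\mu f_\mu-y\Big|\le r\Big)\le C(r+N^{-1/2}),\tag{4}$$
even if one coordinate is deleted.

**Lemma A.1** (Typical networks). *Fix $k$ and $\gamma>0$. There is a $K$ such that the following event $\mathcal E$ holds w.h.p.*

*(a) $\|B\|\le C\sqrt N$, and every principal submatrix satisfies $\|W_S\|\le C\sqrt{N|S|\log(eN/|S|)}$.*

*(b) For all $i\ne j$, consider any family of at most $k$ unit vectors $v_l$ with Gram matrix at least $\gamma I$. If each takes at most three values and has entries of size at most $N^{-1/4}$ at $i$ and $j$, then the vectors $f(v_l)$ are $K$-spread on $I_{ij}$.*

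*Proof.* Part (a) follows from (T1) and a union bound, with $z=2|S|\log(eN/|S|)$. The first message contributes at most $\sqrt N$ to $\|B\|$ and $|S|$ to $\|W_S\|$.

For (b), let $q=3^k$. We claim that, for some $\kappa>0$, the following holds w.h.p. For all $i\neq j$ and every unit vector $v$ with at most $q$ values and $v_i^2+v_j^2\le1/2$, at least $M/100$ indices $\mu\in I_{ij}$ satisfy $|(B^\top v)_\mu|\ge\kappa$.

Fix $i,j$ and condition on their rows. We may assume $|I_{ij}|\ge M/3$. All failure probabilities here are exponentially small, which permits a union bound over $i,j$.

First consider $v$ within distance $\zeta$ of a vector with at most $\zeta N$ nonzero entries. All such $v$ lie within $2\zeta$ of a net of size $e^{O(\zeta\log(1/\zeta))N}$, whose points have norm at least $1/2$ outside $\{i,j\}$. For a net point $v^\circ$, symmetry and the Paley–Zygmund inequality give $\mathbb P(|(B^\top v^\circ)_\mu|\ge1/4)\ge3/32$. So at least $M/40$ indices of $I_{ij}$ qualify, except with probability $e^{-cM}$. For small $\zeta$, this holds throughout the net. By (a), passing from $v^\circ$ to $v$ changes at most $C\zeta^2N\le M/100$ coordinates by more than $1/8$.

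Every other $v$ has squared norm at least $\zeta^2$ on its entries of size at most $(\zeta N)^{-1/2}$. It therefore has at least $cN$ entries of size at least $c/\sqrt N$. By (T2), $\mathbb P(|(B^\top v)_\mu|\le2\kappa)\le C\kappa$ for large $N$. The probability that fewer than $M/100$ indices of $I_{ij}$ exceed $2\kappa$ is at most $2^M(C\kappa)^{M/4}$. These vectors have an $N^{-1}$-net of size $q^NN^{O(q)}$, so a small $\kappa$ proves the claim.

By (a), for large $K$ all but $M/200$ indices satisfy $|f(v_l)_\mu|\le K/\sqrt N$ for every $l$. Let $I_0$ consist of those in $I_{ij}$, and apply the claim to the normalization of $\sum c_lv_l$. □

**Lemma A.2** (Steering). *Let $f_1,\dots,f_k$ be $K$-spread on $I$, and let $\varepsilon_\mu$ be as in (T2). Put $Y_l=\sum_{\mu\in I}(\varepsilon_\mu-\mathbb E\varepsilon_\mu)f_{l\mu}$. For $r_0\in(0,1]$ there is a $\Lambda=\Lambda(k,K,r_0)$ with the following property. For every $L$ there is a $c>0$ such that, for large $N$,*
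$$\mathbb P\big(|Y_l-y_l|\le r_0\text{ for }l<k,\ |Y_k-y_k|\le r\big)\ge cr$$
*whenever $\|y\|_\infty\le L$ and $\Lambda/\sqrt N\le r\le1$.*

*Proof.* Split $I_0$ into $I_1,I_2$ so that both Gram matrices are at least $I/(3K^2)$. A random split works, because each Gram entry has variance $O(1/N)$. The corresponding partial sums have covariance bounded above and below. By (T3), each is Gaussian on convex sets up to an error $C_0/\sqrt N$.

The sum over $I\setminus I_0$ has norm at most $2K\sqrt k$ with probability at least $3/4$. Given this, adding the sum over $I_1$ brings every coordinate within $r_0/2$ of its target with probability at least $c(L)$.

It then suffices for the sum over $I_2$ to lie in a box with side lengths $r_0,\dots,r_0,2r$, centered within $1/2$ of the origin. This has probability at least $c_0r-C_0/\sqrt N$, where $c_0$ does not depend on $L$. Take $\Lambda=2C_0/c_0$. □

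The main application has $f_{k-1}=f_\Delta$, $f_k=u(x)$ and $r=\Lambda\sqrt{d/N}$. By (3),
$$b_i\cdot f_\Delta\le-2\Lambda\ \text{ and }\ h_i\in[r,3r]\quad\Longrightarrow\quad h_i'<0<h_i .\tag{5}$$
Since $\Lambda$ does not depend on $L$, these targets are allowed even when $d=1$.

The last lemma locates the randomness that remains after several rounds. The *history* $\mathcal H$ of one or two runs consists of $V$, $\eta$, the flipped index, and all states and overlap vectors so far. Two neurons are **twins** if, in each run considered, their states have been equal at every moment so far. Under asynchronous updates, this means that both have always been $+1$.

**Lemma A.3** (Twins).

*(a) Choose disjoint pairs of twins as a function of $\mathcal H$. Let $\mathcal G$ be generated by $\mathcal H$, the unpaired rows and the pair sums $b_i+b_j$. Given $\mathcal G$, the vectors $\varepsilon=(b_i^\mu)_{\mu\in I_{ij}}$ of different pairs are independent. Each is uniform on the sign vectors for which both twins make their recorded decisions at the recorded overlaps.*

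*(b) In one run, count the pairs $(i,j)$ that are twins at the $t$-th update of $i$ and have $|h_i|\le r$ at that update. For $r\ge N^{-1/2}$, the expectation of this count on $\mathcal E$ is at most $C_tN^2r$.*

*Proof.* Overlap vectors depend on the rows of twins only through their sum. By induction over the updates, a choice of the vectors $\varepsilon$ reproduces the history exactly when every pair makes its recorded decisions. This is a product condition on a uniform product distribution, which proves (a).

For (b), fix $i,j$ and one of their at most $2^t$ possible common state sequences. Run the network with both neurons forced to follow that sequence. The resulting overlap vector does not depend on $\varepsilon$. When the true run follows the sequence and $\mathcal E$ holds, this vector is the true overlap and is spread on $I_{ij}$. Apply (4) to the uniform signs $\varepsilon$, then sum over sequences and pairs. □

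For a pair, the *center* of $f$ is $(b_i+b_j)\cdot f/2$, and the *center field* is $(h_i+h_j)/2$. Both are $\mathcal G$-measurable for the vectors we use. The values $b_i\cdot f$ and $b_j\cdot f$ equal the center plus and minus
$$\sum_{\mu\in I_{ij}}\varepsilon_\mu f_\mu+\tfrac12(b_i^1-b_j^1)f_1 .$$
The last term is known and at most $\|f\|$ in size. By (a), any event that forces the recorded decisions has conditional probability at least its probability under independent fair signs. We will bound the latter by Lemma A.2.

### A.2 Proof of Theorem 1

It suffices to treat the first $(1-a)N$ updates for each fixed $a>0$, since the rest change the distance by at most $aN$.

**Step 1: Revealing the rows.** Let $\mathcal F_k$ contain the column sums of $B$, the rows $b_1,\dots,b_k$, and $V_1,\dots,V_k$. In the bit experiment it also contains the flipped index $i_0$ and its row. The single update of $i_0$ changes overlap vectors by $O(N^{-1/2})$ and can be ignored in Steps 2 and 3. Both runs are $\mathcal F_k$-measurable up to update $k$, and $g$ is $\mathcal F_0$-measurable.

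Write $u=(m,w)$ and $b_{k+1}=(\eta,b)$, separating the first coordinate. Let $T$ be $1/N$ times the sum of the unrevealed rows, restricted to $\mu\ge2$. Put $s=k/N$.

Given $\mathcal F_k$, the unrevealed parts of the columns are independent uniform arrangements with known sums. The entries of $b_{k+1}$ are therefore independent. The mean of $\eta$ is $\theta+o(1)$, and the mean of $b$ is $(1+o(1))T/(1-s)$. Standard concentration gives, w.h.p. and uniformly in $k$,
$$\|T\|_\infty\le N^{-1/2}\log N,\qquad\|T\|^2=\alpha(1-s)+o(1).$$

These properties, and the consequences of Lemma A.1 for the current overlap vectors, are $\mathcal F_k$-measurable. We stop the process when one fails, which w.h.p. never happens. In particular, $\|w\|$, $\|w'\|$ and $\|w+w'\|$ are bounded above and below. For the last of these, note that the runs agree on the unvisited neurons other than $i_0$.

**Step 2: The other overlaps stay small.** Let $\chi$ indicate that neuron $k+1$ flips. The increment of $w$ is $-2\chi b/N$. Changing $b^\mu$ can affect $\chi$ only if the rest of the field has size at most $|w_\mu|$. By (4),
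$$|\mathbb E[\chi b^\mu\mid\mathcal F_k]|\le C\big(|T_\mu|+|w_\mu|+N^{-1/2}\big).$$
Azuma's inequality bounds all martingale parts by $N^{-1/2}\log N$ w.h.p. Gronwall's inequality then gives, in both runs,
$$\|w\|_\infty\le CN^{-1/2}\log N.\tag{6}$$

**Step 3: The limiting equations.** Put $P=T\cdot w$, $R=P/(1-s)$, $Q=\|w\|^2$ and $D=\|w'-w\|^2$. Up to $o(1)$, the increments satisfy
$$\begin{aligned}
N\Delta m&=-2\chi\eta,&N\Delta P&=-b\cdot w-2\chi(b\cdot T-\alpha),\\
N\Delta Q&=-4\chi(b\cdot w-\alpha),\quad&N\Delta D&=-4(\chi'-\chi)\,b\cdot(w'-w)+4\alpha\mathbf 1_{\chi\ne\chi'} .
\end{aligned}$$
The Hamming distance increases by $\mathbf 1_{\chi\ne\chi'}$. The right sides have bounded conditional second moments. Hence the martingale parts vanish, and the rescaled paths are tight with Lipschitz limits.

By (6) and the Lindeberg theorem, $(b\cdot w,b\cdot w',b\cdot T)$ is conditionally asymptotically Gaussian. Its mean is $(R,R',\alpha)$, and its covariance is the Gram matrix of $w,w',T$. The field is thus asymptotically the variable $h$ of Section 3.1. Ties do not affect the drifts, by (4).

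For a centered variable $Y$ jointly Gaussian with $Z$ and independent of $\eta$, integration by parts gives
$$\mathbb E[Y\mathbf 1_{h<0}]=-\rho\operatorname{Cov}(Y,h).$$
This yields $\dot P=-R+2\rho P$, and hence all of (1). The system is smooth while $Q>0$. It therefore has a unique solution on $[0,1)$, which both runs follow.

In the limit, $b\cdot(w'-w)$ is centered and has covariances $-D/2$ and $D/2$ with $h$ and $h'$. So every limit of $D$ solves (2), and the normalized distance has derivative $p(s,D)$. Also $D<4Q$, since $\|w+w'\|$ is bounded below.

For uniqueness, put $E=\sqrt D$ and let $\phi$ be the density of $(h+h')/2$. This variable is independent of $h-h'$, so
$$\frac{p(s,E^2)}{E}=\mathbb E\Big[|Z|\int_{-1/2}^{1/2}\phi(E|Z|y)\,dy\Big].$$
The right side is smooth in $E$ and positive, including at $E=0$. A positive solution of (2) thus solves the regular equation $\dot E=2\rho E+2\alpha p/E$. This gives local existence and uniqueness of $D_\sigma$. Step 4 produces $D_0$ on $[0,1)$, and the comparison $D_\sigma\le D_0$ extends every $D_\sigma$ to that interval.

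**Step 4: A single disagreement takes off at once.** Suppose the current distance satisfies $1\le d\le c_1N$, with $c_1$ small. By Lemma A.1, $f_\Delta$ and $u$ are spread on $\{2,\dots,M\}$. Given $\mathcal F_k$ and $\eta$, their inner products with $b_{k+1}$ have bounded means. Lemma A.2 and (5) give
$$\mathbb P(\chi\ne\chi'\mid\mathcal F_k)\ge c\sqrt{d/N}.$$

A disagreement at a visited neuron lasts for the rest of the sweep. For small fixed $y$, the time needed to create $yN$ disagreements is therefore dominated by a sum of independent geometric variables. This sum has mean at most
$$C\sum_{d\le yN}\sqrt{N/d}\le C'\sqrt y\,N$$
and variance $O(N\log N)$. In the bit experiment, the initial disagreement survives until $i_0$ is visited, and $i_0/N$ is asymptotically uniform.

Let $\sigma=0$ in the bit experiment, and let $\sigma$ be the limiting position of the first effective tie otherwise. Letting $y\to0$ shows that the limiting distance is positive at every $s>\sigma$. Since $p(s,0)=0$ and $D$ is nondecreasing, $D$ is positive there too. Hence $D=D_\sigma$, and the final normalized distance is $\delta(\sigma)$. This proves part 1.

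**Step 5: The rate of ties.** We show that, w.h.p. and uniformly in $k$,
$$\mathbb P(h_{k+1}=0\mid\mathcal F_k)=\big(g\rho(s)+o(1)\big)/N.\tag{7}$$
Put $n_\mu=Nw_\mu$ and $\psi(z)=\sum_{\mu\ge2}\sin^2(zn_\mu)$. Given $\mathcal F_k$ and $\eta$, the variable $Nh_{k+1}$ lies in $g\mathbb Z$. Its characteristic function has modulus at most $e^{-\psi(z)/3}$.

For $|z|\le\pi/g$, write $z=l\pi/4+z'$ with $l$ an integer and $|z'|\le\pi/8$. Since $\psi$ is $O(N^2)$-Lipschitz, it suffices to take union bounds on a grid of mesh $N^{-3}$.

*Case 1: $|z'|\ge N^{-1/2}\log N$.* For every $n$, one of the two numbers $\sin^2(z(n\pm2))$ is at least $\frac14\sin^2(4z)\ge z'^2$. A flip replaces $n$ by $n-2b$. Each coordinate of this candidate vector independently attains the bound with probability at least $1/4$. Thus $\psi(z)\ge Mz'^2/5\ge c\log^2N$ for the candidate, except with probability $e^{-cN}$. The same holds for the initial vector, after conditioning on all but two rows. A union bound covers every vector that occurs.

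*Case 2: $N^{-1/2}\log^{-2}N\le|z'|\le N^{-1/2}\log N$.* For a fixed state, the $n_\mu$ are independent sums of $N$ fair signs. By unimodality of the binomial law, $z'n_\mu$ lies within $\log^{-3}N$ of $\frac\pi4\mathbb Z$ with probability $o(1)$. The probability that half of them do so is at most $2^Mo(1)^{(M-1)/2}$. This permits a union bound over all $2^N$ states, and gives $\psi(z)\ge cN\log^{-6}N$.

*Case 3: $|z'|\le N^{-1/2}\log^{-2}N$ and $l\ne0$.* By (6), $z'n_\mu=o(1)$. If $N$ is odd, every $n_\mu$ is odd and $|l|\le2$, so $\psi(z)\ge cN$. If $N$ is even, then $|l|=1$, and each $n_\mu\equiv2\pmod4$ contributes $1-o(1)$. About half the coordinates have this residue initially. Each flip shifts all residues by two, so about half have it at all times.

These cases contribute $o(1/N)$ to the Fourier inversion integral. On the remaining interval around zero, $\psi(z)\ge cN^2z^2$. Dominated convergence and Step 3 now give (7).

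The sign $V_{k+1}$ is fair and independent of $\mathcal F_k$ and $b_{k+1}$, so a tie is effective with probability $\beta$. The first effective tie therefore has limiting hazard rate $\beta g\rho(s)$. Together with Step 4, this proves part 2. □

### A.3 Proof of Theorem 2

In the tie experiment we work on the stated event, whose probability has a positive limit. In the bit experiment, take $\sigma_0=0$.

Fix $\sigma_0<\sigma_1<\sigma_2<1$. Let $J_1=[\sigma_1N,\sigma_2N]$, and let $J_{t+1}$ be the left half of $J_t$. Call a neuron *quiet* while it has always been $+1$ in both runs. We prove the following by induction.

**Claim.** Every subinterval of $J_t$ with fixed relative endpoints and positive length contains $\Omega_P(N)$ neurons of each of three kinds. All are quiet before sweep $t$, and in that sweep they flip (i) in neither run, (ii) only in the first run, or (iii) only in the second run.

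Kind (ii) gives the theorem. For $t=1$, the claim follows from Appendix A.2, because $0<D<4Q$ on $J_1$. Assume it through sweep $t$, and fix a subinterval of $J_{t+1}$.

**The overlaps are spread.** For $i\in J_{t+1}$, list the states at its visits as $x^{(1)},x'^{(1)},\dots,x^{(t+1)},x'^{(t+1)}$. The first two agree on $\Omega_P(N)$ neurons and differ on $\Omega_P(N)$ neurons.

For $s\le t$, consider the neurons of the three kinds in the right half of $J_s$. All states listed before $x^{(s+1)}$ equal $+1$ on them. The state $x^{(s+1)}$ separates kind (i) from kind (ii). The state $x'^{(s+1)}$ separates kind (i) from kind (iii), and $x^{(s+1)}$ is constant on those two kinds.

Each listed state is therefore at distance $\Omega_P(\sqrt N)$ from the span of its predecessors, uniformly in $i$. The normalized Gram matrix has smallest eigenvalue $\Omega_P(1)$, so Lemma A.1(b) applies.

**The fields are mostly bounded.** Let $W_<$ be the strictly lower triangular part of $W$. A dyadic block decomposition and Lemma A.1(a) give
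$$\|W_<\|\le CN\sum_{l\ge0}\sqrt{(l+1)2^{-l}}\le C'N .$$
The vector of fields seen during a sweep is $\big(Wx_{\rm start}+W_<(x_{\rm end}-x_{\rm start})\big)/N$. Its squared norm is $O(N)$. Also $\max|w_{i,j}|\le C\sqrt{N\log N}$, so a bounded number of updates changes any field by $o(1)$.

**Many neurons are usable.** Just before a quiet neuron $i$ is visited in sweep $t+1$, pair it with the next quiet neuron $j>i$. Call $i$ *usable* if:

- $j-i\le L$;
- the $2t+2$ overlaps at the visits to $i$ are $K$-spread on $I_{ij}$;
- the center fields at all earlier visits to $i$ or $j$ are at least $r/3$;
- the two current center fields have size at most $2L$.

This event is measurable with respect to the $\mathcal G$ of Lemma A.3 for this pair.

By induction, our subinterval contains $\Omega_P(N)$ neurons that are quiet after sweep $t$. At most $N/L+1$ of them violate the first condition. By Lemma A.3(b), and because quiet neurons are mutual twins, only $O_P(rN)$ had an earlier field below $r$. All earlier fields of $j$ are nonnegative, so the remaining ones satisfy the third condition. Among these, at most $O(N/L^2)$ violate the fourth.

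Hence, for every $a>0$, we can choose $r,K,L,c_1$ so that at least $c_1N$ neurons are usable, except with probability $a+o(1)$.

**Each outcome is likely.** For a usable neuron, apply Lemma A.2. Keep the earlier fields of $i$ within $r/6$ of their center fields, and place its two current fields near any prescribed point of $\{\pm2\}^2$.

The overlaps at the earlier visits to $j$ differ from those at the visits to $i$ by $O(N^{-1/2})$. Under fair signs, this changes the deviations from the center fields by $o(1)$ w.h.p. So the earlier fields of $j$ are positive too. By Lemma A.3(a), each of the three outcomes has conditional probability at least $c$.

Let $\mathcal H_i$ be the history just before the visit to $i$, and put $A=\sum_i\mathbb P(i\text{ is usable}\mid\mathcal H_i)$. The expected number of usable neurons met while this running sum is at most $y$ is at most $y$. By Markov's inequality, $A\ge ac_1N$ except with probability $2a+o(1)$.

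The three outcomes are recorded in the history. Azuma's inequality shows that each occurs at least $cA-o(N)$ times. This completes the induction. □

### A.4 Proof of Theorem 3

Write $x(s),u(s),h(s)$ for the first run at step $s$. The *type* of neuron $i$ at step $t$ is $(x_i(1),\dots,x_i(t))$.

**Step 1: Each of the $2^t$ types has $\Omega_P(N)$ neurons.** This is trivial for $t=0$. Assume it through step $t$. The Gram matrix of $x(0)/\sqrt N,\dots,x(t)/\sqrt N$ then has smallest eigenvalue $\Omega_P(1)$, so Lemma A.1(b) applies to $u(0),\dots,u(t)$.

By Lemma A.3(b), only $O_P(r_1N)$ neurons have $|h_i(s)|\le r_1$ for some $s<t$. By Lemma A.1(a), for every $f$,
$$\#\{i:|b_i\cdot f|>L\|f\|\}\le CN/L^2.\tag{8}$$

Pair the neurons within each type in index order. For suitable $r_1,K,L$, with probability arbitrarily close to one, each type has at least $cN$ pairs with these $\mathcal G$-measurable properties:

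- the overlaps are $K$-spread on $I_{ij}$;
- the earlier center fields have the recorded signs and size at least $r_1$;
- the current center field is bounded by a fixed constant.

Use Lemma A.2 to keep the earlier fields within $r_1/2$ of their center fields, and to place $h_i(t)$ near $2$ or near $-2$. By Lemma A.3(a), each outcome has conditional probability at least $c$, independently across pairs. Both extensions of every type therefore have $\Omega_P(N)$ neurons.

**Step 2: Upper bound.** Combine Step 1 with Lemma A.3(b), and apply Markov's inequality at the dyadic values of $r$. W.h.p.,
$$\#\{i:|h_i(t)|\le r\}\le Nr\log^2N\qquad\text{for all }r\ge N^{-1/2}.$$

Suppose $d=d_t\ge1$, and put $r=C_1\sqrt{d\log N/N}$. Fewer than $d$ neurons satisfy $|h_i'(t)-h_i(t)|>r$. Otherwise, let $S$ consist of $d$ such neurons and the $d$ disagreeing neurons. Then $r\sqrt d\le2\sqrt d\,\|W_S\|/N$, contradicting Lemma A.1(a) for large $C_1$.

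Any other neuron that disagrees at step $t+1$ has $|h_i(t)|\le r$. Hence, w.h.p.,
$$d_{t+1}\le\sqrt{Nd_t}\,\log^3N.\tag{9}$$

**Step 3: Lower bound.** Suppose $d_t\ge1$ and $d_s\le N^{1-a}$ for all $s\le t$, with $a>0$ fixed. All but $o(N)$ neurons have agreed in the two runs so far. Pair these within types, so that each pair consists of twins in both runs.

The normalized vector $x'(t)-x(t)$ has inner product $o(1)$ with each $x(s)/\sqrt N$, and it vanishes on the paired neurons. Lemma A.1(b) therefore applies to $u(0),\dots,u(t)$ together with $f_\Delta$.

As in Step 1, with probability arbitrarily close to one, there are $cN$ pairs with the three listed properties, now including $f_\Delta$ in the spread family. By (8), we may also require that the center of $f_\Delta$ is bounded, and that the center of each $u'(s)-u(s)$ is $O(N^{-a/2})$.

Under fair signs, keep the earlier fields within $r_1/2$ of their center fields and impose (5). By Lemma A.2, this has probability at least $c\sqrt{d_t/N}$. Since $\|u'(s)-u(s)\|=O(N^{-a/2})$, Hoeffding's inequality shows that the earlier decisions of the second run are also preserved, apart from an event of probability $O(e^{-cN^a})$.

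Lemma A.3(a) and Chernoff's inequality now give
$$d_{t+1}=\Omega_P\big(\sqrt{Nd_t}\big).\tag{10}$$
Starting from $d_0=1$, induction with (9) and (10) proves part 1.

**Step 4: Ties.** Reveal the rows as in Appendix A.2, but keep the overlap equal to $u(0)$. Now $T\cdot w/(1-s)\to\alpha$, so the conditional field has limiting law $\theta\eta+\sqrt\alpha Z$. The proof of (7) gives conditional probability $(\beta g\rho(0)+o(1))/N$ for an effective tie at each of the first $(1-a)N$ neurons.

Their number is therefore asymptotically Poisson. By exchangeability, the last $aN$ neurons contain an effective tie with probability $O(a)+o(1)$. Letting $a\to0$ gives the limit law of $d_1$. On $\{d_1\ge1\}$, iterate (9) and (10). □

### A.5 Proofs of the Corollaries

**Corollary 1.** The negation of the plus-rule run from $-V$ is the minus-rule run from $V$. Apply Theorem 1 with $\beta=1$.

For $\theta=0$, we have $m\equiv0$ and $R\ge\alpha$. Thus $\dot Q\le4\rho Q\le4\sqrt{Q/(2\pi)}$, and $\sqrt Q\le\sqrt\alpha+s$. The inequality $(T\cdot w)^2\le\|T\|^2\|w\|^2$ gives $R^2(1-s)\le\alpha Q$. For $s\le1/2$, it follows that
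$$\rho(s)\ge\frac{e^{-\alpha}}{\sqrt{2\pi}\,(\sqrt\alpha+s)} .$$
The integral of this bound diverges as $\alpha\to0$. □

**Corollary 2.** For a map $F$ of the cube to itself, the Fourier expansion gives
$$\frac1N\sum_j\sum_{S}|S|\,\widehat F_j(S)^2=\mathbb E\,d_H\big(F(V),F(V')\big),$$
where $V,V'$ are uniformly random neighbors. The weights $\widehat F_j(S)^2/N$ sum to one.

For one sweep, the right side is $(\delta(0)+o(1))N$ w.h.p., by Theorem 1. Since $|S|\le N$, weight at least $\delta(0)/2-o(1)$ lies above degree $\delta(0)N/2$. For a fixed number of synchronous steps, the right side is $o(N)$ by Theorem 3, so all but $o(1)$ of the weight lies below some degree $o(N)$. Parseval's identity finishes the proof. □

## B Related Works

**Hopfield dynamics.** The convergence theorems of McEliece et al. (1987) and Komlós & Paturi (1988) control the distance from a stored message. At linear load this leaves a region of linear radius, inside which our results show that trajectories separate. Gardner, Derrida & Mottishaw (1987) calculated the first synchronous steps by statistical-mechanics methods. Dandi et al. (2025) derived limiting equations for block-sequential updates in the Sherrington–Kirkpatrick model.

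**Damage spreading.** The square-root mechanism is known in physics. Derrida (1987) studied it for nonsymmetric spin glasses, and van Vreeswijk & Sompolinsky (1998) for balanced networks. Keup et al. (2021) and Bauer et al. (2026) are closest to our work. They describe the rapid growth of microscopic perturbations in random networks of binary units by mean-field methods. To our knowledge, the laws above had not been proved for symmetric Hebbian weights, starting from one bit or one exact tie.

**Methods.** Appendix A.2 uses the differential equation method (Wormald, 1995). Selection among solutions of a non-Lipschitz equation by vanishing noise was studied by Bafico & Baldi (1982). Lemma A.1 uses the compressible–incompressible decomposition of Rudelson & Vershynin (2008). Lemma A.3 adapts the resampling of two rows with fixed sum used by Cook (2017), in place of the Gaussian conditioning of Bolthausen (2014).

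## References

[S] *Decoding the Symmetry of Evolution Landscapes in Hopfield Neural Networks via Rectified Update Rule In-Depth Analysis.* Manuscript.

R. Bafico, P. Baldi. Small random perturbations of Peano phenomena. *Stochastics* 6, 1982.

J. Bauer, C. Keup, J. Kadmon, M. Helias. Discrete signaling mediates chaotic regularization in recurrent neural networks. arXiv:2606.04426, 2026.

V. Bentkus. A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.* 49, 2005.

E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 2014.

N. Cook. On the singularity of adjacency matrices for random regular digraphs. *Probab. Theory Related Fields* 167, 2017.

Y. Dandi, D. Gamarnik, F. Pernice, L. Zdeborová. Sequential dynamics in Ising spin glasses. Preprint, 2025.

B. Derrida. Dynamical phase transition in nonsymmetric spin glasses. *J. Phys. A* 20, 1987.

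E. Gardner, B. Derrida, P. Mottishaw. Zero temperature parallel dynamics for infinite range spin glasses and neural networks. *J. Physique* 48, 1987.

J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *PNAS* 79, 1982.

C. Keup, T. Kühn, D. Dahmen, M. Helias. Transient chaotic dimensionality expansion by recurrent networks. *Phys. Rev. X* 11, 2021.

J. Komlós, R. Paturi. Convergence results in an associative memory model. *Neural Networks* 1, 1988.

R. McEliece, E. Posner, E. Rodemich, S. Venkatesh. The capacity of the Hopfield associative memory. *IEEE Trans. Inform. Theory* 33, 1987.

B. Rogozin. On the increase of dispersion of sums of independent random variables. *Theory Probab. Appl.* 6, 1961.

M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* 218, 2008.

C. van Vreeswijk, H. Sompolinsky. Chaotic balanced state in a model of cortical circuits. *Neural Computation* 10, 1998.

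R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

N. Wormald. Differential equations for random processes and random graphs. *Ann. Appl. Probab.* 5, 1995.
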